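\documentclass[9pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{remark}{\bf \ \ Remark}
\newtheorem{theorem}{\bf \ \ Theorem}
\newtheorem{lemma}{\bf \ \ Lemma}
\newtheorem{assumption}{\bf \ \ Assumption}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}
\begin{document}
\title{Gain Selection for Discrete-Time Distributed Observers on Directed Graphs: Worst-Case Mismatch Tolerance and Spectral-Radius Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how unequal the gains of a discrete-time adaptive distributed observer may be. The network is a weighted directed graph with $N$ followers, a spanning tree rooted at the leader, and graph matrix $\HH$. Equal gains are known to work exactly when they are below $2/r(\HH)$, where $r(\HH)=\max|\lambda|^{2}/\re\lambda$ over the eigenvalues of $\HH$. First, for the nominal gain $\theta/r(\HH)$ with $0<\theta\leq1$ and $N\geq C\theta^{-4}\log(2/\theta)$, we prove that the largest relative mismatch tolerated by all such graphs is $\exp(-\Theta(\theta^{3}N))$. This order is attained by lowering a single gain on a graph with only three distinct eigenvalues, all real. Then, we show that no constant $\kappa>0$ makes the equal gains $\kappa/\rho(\HH)$ safe on all such graphs, where $\rho$ is the spectral radius. The best constant for $N$ followers lies between $cN^{-1/4}$ and $CN^{-1/5}$. Here $c$ and $C$ are absolute constants.
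\end{abstract}

\section{Introduction}
In cooperative output tracking of multi-agent systems, a follower that cannot hear the leader must estimate the leader's model and state from its neighbors. For discrete-time systems this is done by the adaptive distributed observer of Huang \cite{huang}, in which the followers share their gains. Li and Dong \cite{lidong} combine this observer with stabilizing policy iteration and give each follower its own gain $\mu_{i}$. Their Lemma 1 asserts convergence whenever
\begin{equation}\label{rule}
0<\mu_{i}<2/\rho(\HH),\quad i=1,\ldots,N,
\end{equation}
where $\rho(\HH)$ is the spectral radius of the graph matrix.

Rule \eqref{rule} is correct if the follower graph is undirected or acyclic. On general directed graphs it has two defects. The first was noticed by Huang, who in the updated version of \cite{huang} uses
\begin{equation}\label{rdef}
r(\HH):=\max_{\lambda\in\sigma(\HH)}\frac{|\lambda|^{2}}{\re\lambda}\geq\rho(\HH)
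\end{equation}
in order to cover nonsymmetric matrices. The second is that a range valid for equal gains need not be valid for unequal ones. Both defects appear with three followers (Section \ref{sec6}), where they look like a matter of a modest safety factor. This raises two questions. If the gains stay well inside Huang's range, how unequal may they be? And if they are equal, does \eqref{rule} become true with a smaller constant?

The following is known. The degree rule $\mu_{i}<1/h_{ii}$ is always safe, see e.g. \cite{ofm}, but it is not a spectral condition. The sector bound $|\arg\lambda|\leq\pi/2-\pi/N$ for $N\geq2$ \cite{dd,kellogg} makes equal gains below $2\sin(\pi/N)/\rho(\HH)$ safe. The degree rule and $h_{ii}^{2}\leq\tr\HH^{2}$ make all gains below $N^{-1/2}/\rho(\HH)$ safe. Spectral radii of Markov rate matrices are studied in \cite{glynn}. Recently, \cite{hdp} gave an infinite stochastic matrix other than the identity whose spectrum is $\{1\}$, so the spectrum can hide the transitions of a Markov chain. That is the closest phenomenon we know of, although we do not use it. We are not aware of earlier work on the worst-case mismatch tolerance or on the largest ratio $r(\HH)/\rho(\HH)$.

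The main contributions are as follows:
(i). At the nominal gain $\theta/r(\HH)$, with $0<\theta\leq1$ and $N\geq C\theta^{-4}\log(2/\theta)$, the worst-case relative mismatch tolerance is $\exp(-\Theta(\theta^{3}N))$. Thus its logarithm is determined up to absolute constants in both parameters;
(ii). Equal gains below $cN^{-1/4}/\rho(\HH)$ are always safe, which improves the order of the two spectral ranges above. The factor $cN^{-1/4}$ cannot be replaced by $CN^{-1/5}$, so no constant repairs \eqref{rule};
(iii). Both negative results follow from one realization lemma, which removes the large eigenvalues of a path of $M$ followers with weights $K$ by adding $O(MK^{3})$ followers.

{\it Notations:} $\sigma(\ast)$ and $\rho(\ast)$ denote the spectrum and the spectral radius. A matrix is Schur if its spectral radius is less than $1$. A Z-matrix is a real square matrix with nonpositive off-diagonal entries. ${\bf 1}$ is the all-ones vector, $e_{1}$ is the first unit vector, and $\ii^{2}=-1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Node $0$ is the leader and nodes $1,\ldots,N$ are the followers. Follower $i$ gives the weight $a_{ij}\geq0$ to node $j$, with $a_{ii}=0$. The matrix $\HH=[h_{ij}]\in\mathbb{R}^{N\times N}$ has $h_{ii}=\sum_{j=0}^{N}a_{ij}$ and $h_{ij}=-a_{ij}$ for $i\neq j$.

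\section{Problem Formulation And Preliminaries}\label{sec2}
The leader is $v(t+1)=Ev(t)$, $y_{d}(t)=-Fv(t)$. The observer in \cite{lidong} is
\begin{subequations}\label{obs}
\begin{align}
E_{i}(t+1)&=E_{i}(t)+\mu_{i}\sum_{j=0}^{N}a_{ij}(E_{j}(t)-E_{i}(t)),\label{obsa}\\
F_{i}(t+1)&=F_{i}(t)+\mu_{i}\sum_{j=0}^{N}a_{ij}(F_{j}(t)-F_{i}(t)),\\
\zeta_{i}(t+1)&=E_{i}(t)\Big(\zeta_{i}(t)+\mu_{i}\sum_{j=0}^{N}a_{ij}(\zeta_{j}(t)-\zeta_{i}(t))\Big),
\end{align}
\end{subequations}
where $\mu_{i}>0$, $E_{0}=E$, $F_{0}=F$ and $\zeta_{0}=v$.

\begin{assumption}\label{A1}
The graph has a directed spanning tree rooted at the leader.
\end{assumption}

\begin{assumption}\label{A2}
$\rho(E)\leq1$.
\end{assumption}

A matrix $\HH$ that arises under Assumption \ref{A1} is called a {\it graph matrix}. We use the following standard facts on M-matrices \cite[Ch. 6]{bp}. The graph matrices are exactly the nonsingular Z-matrices with nonnegative row sums. They have positive diagonals, entrywise nonnegative inverses, and eigenvalues with positive real parts. Conversely, if all eigenvalues of a Z-matrix $Z$ have positive real parts, then $x=Z^{-1}{\bf 1}$ is positive and $\diag\{x_{i}\}^{-1}Z\diag\{x_{i}\}$ is a graph matrix. This similarity preserves the spectrum and the diagonal of the resolvent.

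\begin{lemma}\label{L1}
Under Assumptions \ref{A1}-\ref{A2}, the estimation errors of \eqref{obs} tend to zero for all initial values if and only if $\HH^{\mu}:=I-\diag\{\mu_{i}\}\HH$ is Schur. For equal gains $\mu_{i}=\mu$, this means $\mu<2/r(\HH)$.
\end{lemma}

{\it Proof.}
The stacked errors of \eqref{obsa} satisfy $\tilde{E}(t+1)=(\HH^{\mu}\otimes I)\tilde{E}(t)$, and likewise for $F$. This proves necessity. If $\HH^{\mu}$ is Schur, so is $\HH^{\mu}\otimes E$. Under these two conditions, \cite[Lem. 2]{huang}, applied with the weights $\mu_{i}a_{ij}$ and unit gains, gives $\zeta_{i}-v\rightarrow0$. The last claim follows from
\begin{equation}\label{half}
|1-z|<1\iff\re(1/z)>1/2,\quad z\neq0.
\end{equation}
$\Box$

We call the gains {\it admissible} if $\HH^{\mu}$ is Schur. The two questions concern the following quantities.

For $0<\theta\leq1$, the {\it mismatch tolerance} $\delta_{N}(\theta)$ is the supremum of those $\delta\in[0,1)$ such that, for every graph matrix $\HH$ of order $N$, all gains with
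\begin{equation*}
|\mu_{i}/\mu-1|\leq\delta,\quad \mu:=\theta/r(\HH),
\end{equation*}
are admissible. Note that $\mu$ is at most half of the limit for equal gains.

The {\it best constant} in \eqref{rule} for equal gains is, by Lemma \ref{L1},
\begin{equation*}
\kappa_{N}:=\inf_{\HH}\ 2\rho(\HH)/r(\HH),
\end{equation*}
where $\HH$ ranges over the graph matrices of order $N$.

\section{Gain Ranges That Are Safe on Every Graph}\label{sec3}
\subsection{Counting The Fast Followers}
Fix a graph matrix $\HH$ and $\mu>0$. Define
\begin{equation*}
L=\mu\HH,\quad S=(I+L)^{-1},\quad W=I-S=SL.
\end{equation*}
Since $S\geq0$ and $W{\bf 1}=SL{\bf 1}\geq0$, the nonsingular matrix $W$ is again a graph matrix. Its diagonal entries are $d_{i}:=1-S_{ii}\in(0,1)$. The next lemma shows that few of them can be large.

\begin{lemma}\label{L2}
$\sum_{i}d_{i}^{4}\leq5\tr W^{3}\leq5N(\mu\rho(\HH))^{3}$.
\end{lemma}

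{\it Proof.}
The eigenvalues of $W$ are $\lambda/(1+\lambda)$ with $\lambda\in\sigma(L)$, and $|1+\lambda|\geq1$. This gives the second inequality.

For the first one we need the path-product inequality \cite{js},
\begin{equation}\label{path}
S_{ik}\geq S_{ij}S_{jk}\quad\text{for distinct }i,j,k.
\end{equation}
Indeed, the vector $x=S_{\cdot k}-(S_{jk}/S_{jj})S_{\cdot j}$ has $x_{j}=0$ and $((I+L)x)_{l}\geq0$ for $l\neq j$. Deleting row and column $j$ from $I+L$ leaves a graph matrix, so $x\geq0$. Then \eqref{path} follows from $S_{jj}\leq1$.

Let $\tau=(i,j,k)$ range over the triples of distinct followers up to cyclic rotation, and put $s_{\tau}=S_{ij}S_{jk}S_{ki}$. Expanding the cube gives
\begin{equation}\label{cube}
\tr W^{3}=\sum_{i}d_{i}^{3}+3\sum_{i\neq k}d_{i}S_{ik}S_{ki}-3\sum_{\tau}s_{\tau}.
\end{equation}
Set $P_{ij}=S_{ij}/d_{i}$ for $i\neq j$ and $P_{ii}=0$, so that $\sum_{j}P_{ij}\leq1$. Put $\pi_{\tau}=P_{ij}P_{jk}P_{ki}$. By the inequality of arithmetic and geometric means,
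\begin{equation}\label{amgm}
3s_{\tau}\leq\pi_{\tau}^{1/3}\sum\nolimits_{\rm cyc}d_{i}^{3}P_{ij}P_{jk},
\end{equation}
where the sum is over the three rotations of $\tau$.

Call $\tau$ heavy if $\pi_{\tau}>1/2$. A row of $P$ has at most one entry above $1/2$, so distinct heavy triples have no common follower. For a heavy $\tau$, the terms $(i,k)$, $(j,i)$ and $(k,j)$ in the middle sum of \eqref{cube} contribute at least $3(d_{i}+d_{j}+d_{k})s_{\tau}$ by \eqref{path}. After these terms are used, the amount subtracted for $\tau$ is at most
\begin{equation*}
3(1-d_{i}-d_{j}-d_{k})s_{\tau}\leq\sum\nolimits_{\rm cyc}(1-d_{i})d_{i}^{3}P_{ij}P_{jk}.
\end{equation*}
For all other triples, the factor $\pi_{\tau}^{1/3}$ in \eqref{amgm} is less than $4/5$. Both $4/5$ and $1-d_{i}$ are at most $1-d_{i}/5$, and $\sum_{j,k}P_{ij}P_{jk}\leq1$. Hence $\tr W^{3}\geq\sum_{i}d_{i}^{3}-\sum_{i}(1-d_{i}/5)d_{i}^{3}=\frac{1}{5}\sum_{i}d_{i}^{4}$.
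$\Box$

\subsection{A Localized Sector Bound}
Conclusion (ii) below is a version of the sector bound in \cite{dd,kellogg}. In place of $N$, it counts only the followers that carry the eigenvector.

\begin{lemma}\label{L3}
Let $W$ be any graph matrix, with diagonal entries $d_{i}$. Put $m^{\top}={\bf 1}^{\top}W^{-1}>0$ and $\langle f,g\rangle=\sum_{i}m_{i}f_{i}\bar{g}_{i}$. Then:
(i). $\re\langle W^{-1}u,u\rangle\geq\sum_{i}m_{i}|u_{i}|^{2}/(2d_{i})$ for all $u\in\mathbb{C}^{N}$;
(ii). if $Wf=\lambda f$, $\langle f,f\rangle=1$, and a set $J$ of $n$ followers satisfies $\sum_{i\in J}m_{i}|f_{i}|^{2}\geq1/2$, then $|\lambda|\leq Cn\re\lambda$.
\end{lemma}

{\it Proof.}
Let $a_{ij}$ be the weights of $W$. For $i\geq1$ and $j\geq0$ put $q_{ij}=m_{i}a_{ij}$, and for $j\geq1$ put $q_{0j}=1$. Since $m^{\top}W={\bf 1}^{\top}$, the flow $q$ is balanced at every follower, and hence also at node $0$. Extend $f\in\mathbb{C}^{N}$ by $f_{0}=0$. Then every function $U:\mathbb{C}\rightarrow\mathbb{R}$ satisfies
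\begin{equation}\label{flow}
\sum\nolimits_{i,j}q_{ij}\big(U(f_{j})-U(f_{i})\big)=0.
\end{equation}
Taking $U(z)=|z|^{2}$ gives
\begin{equation}\label{energy}
\sum\nolimits_{i,j}q_{ij}|f_{i}-f_{j}|^{2}=2\re\langle Wf,f\rangle.
\end{equation}
By Cauchy--Schwarz, $m_{i}|(Wf)_{i}|^{2}\leq d_{i}\sum_{j}q_{ij}|f_{i}-f_{j}|^{2}$. With $f=W^{-1}u$, this and \eqref{energy} prove (i).

For (ii), let $\psi(\vartheta)=\max\{0,1-n\ell(\vartheta)\}$, where $\ell(\vartheta)$ is the distance modulo $2\pi$ from $\vartheta$ to $\{\arg f_{i}:i\in J,\ f_{i}\neq0\}$. The mean $\psi_{0}$ of $\psi$ is at most $1/(2\pi)<1/6$. Let $g$ be the $2\pi$-periodic function with $g(0)=0$ and $g'=\psi-\psi_{0}$. Then $|g|\leq\pi$, $|g'|\leq1$, $g'$ is $n$-Lipschitz, and
\begin{equation}\label{third}
\sum\nolimits_{i}m_{i}|f_{i}|^{2}g'(\arg f_{i})\geq1/2-1/6=1/3.
\end{equation}
The gradient of $U(z)=|z|^{2}g(\arg z)$ is $Cn$-Lipschitz and vanishes at $0$. Expand each term of \eqref{flow} to first order at $f_{i}$, and use $\sum_{j}q_{ij}(f_{j}-f_{i})=-m_{i}\lambda f_{i}$ for $i\geq1$. By \eqref{energy}, the remainders total at most $Cn\re\lambda$. Therefore,
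\begin{equation*}
\Big|\sum_{i}m_{i}|f_{i}|^{2}\big(2g(\arg f_{i})\re\lambda+g'(\arg f_{i})\im\lambda\big)\Big|\leq Cn\re\lambda.
\end{equation*}
With \eqref{third}, this gives $|\im\lambda|\leq Cn\re\lambda$.
$\Box$

\subsection{The Safe Ranges}
\begin{theorem}\label{T1}
There are absolute constants $c,C>0$ such that the following holds for every graph matrix $\HH$ of order $N$.
(i). Equal gains $0<\mu<cN^{-1/4}/\rho(\HH)$ are admissible;
(ii). if $0<\mu\leq1/r(\HH)$, then all gains with
\begin{equation*}
|\mu_{i}/\mu-1|\leq\frac{c}{N}\exp\big(-CN(\mu\rho(\HH))^{3}\big),\quad i=1,\ldots,N,
\end{equation*}
are admissible.
\end{theorem}

{\it Proof.}
Take $L$ and $W$ as in Lemma \ref{L2}, and use the inner product that Lemma \ref{L3} assigns to $W$. Put $G=W^{-1}=I+L^{-1}$, $J=\{i:d_{i}>1/6\}$ and $n=|J|$. Let $\Pi$ be the coordinate projection onto $J$, which is orthogonal. Lemmas \ref{L2} and \ref{L3}(i) give
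\begin{equation}\label{key}
n\leq CN(\mu\rho(\HH))^{3},\quad \re\langle Gu,u\rangle\geq3\|u\|^{2}-3\|\Pi u\|^{2}.
\end{equation}

Proof of (i). Suppose that $I-L$ is not Schur. By \eqref{half}, $G$ has an eigenvalue $w=1+1/\lambda$ with $\lambda\in\sigma(L)$ and $\re w\leq3/2$. By \eqref{key}, a unit eigenvector $f$ for $w$ has $\|\Pi f\|^{2}\geq1/2$. Lemma \ref{L3}(ii), applied to the eigenvalue $1/w$ of $W$, gives $|w|\leq Cn\re w$. Since $\re(1/\lambda)>0$,
\begin{equation*}
1/(\mu\rho(\HH))\leq1/|\lambda|\leq|w|\leq CN(\mu\rho(\HH))^{3}.
\end{equation*}
Thus $\mu\rho(\HH)\geq cN^{-1/4}$.

Proof of (ii). We first bound the resolvent of $G$. By \eqref{key}, $Y(w)=(G+3\Pi-wI)^{-1}$ satisfies $\|Y(w)\|\leq1/(3-\re w)$ for $\re w<3$. Regard $X(w)=3\Pi Y(w)\Pi$ as an operator on the range of $\Pi$. Consider the perturbation determinant \cite{gk},
\begin{equation*}
\Delta(w)=\det(I-X(w))=\frac{\det(G-wI)}{\det(G+3\Pi-wI)}.
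\end{equation*}
Because $\mu r(\HH)\leq1$, all eigenvalues of $G$ have real part at least $2$. So $0<|\Delta|\leq4^{n}$ on the half-plane $\re w<2$, and $V=\log(4^{n}/|\Delta|)$ is nonnegative and harmonic there. On the line $\re w=-3$ we have $\|X\|\leq1/2$, and hence $V\leq n\log8$. Harnack's inequality in this half-plane, applied to points with the same imaginary part, gives $V\leq10n\log8$ for $1\leq\re w\leq3/2$. If $n\geq1$, it follows that $\|(I-X)^{-1}\|\leq\|I-X\|^{n-1}/|\Delta|\leq8^{10n}$ on this strip. From $(G-wI)^{-1}=Y+3Y\Pi(I-X)^{-1}\Pi Y$, we obtain
\begin{equation}\label{res}
\|(G-wI)^{-1}\|\leq4\cdot8^{10n},\quad 1\leq\re w\leq3/2.
\end{equation}
For $n=0$, \eqref{res} holds because $(G-wI)^{-1}=Y$.

Now let $D=\diag\{\mu_{i}/\mu-1\}$ with $\|D\|<1$, and suppose that the gains are not admissible. Then the graph matrix $(I+D)L$ has an eigenpair $(z,f)$ with $0<\re(1/z)\leq1/2$. Lemma \ref{L3}(ii), applied to this matrix and the set of all followers, gives $|1/z|\leq CN\re(1/z)\leq CN$. The vector $u=Lf\neq0$ satisfies $(G-wI)u=Du/z$ with $w=1+1/z$. By \eqref{res}, $1\leq CN8^{10n}\|D\|$. The bound on $n$ in \eqref{key} completes the proof.
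$\Box$

\section{Construction of Graphs With Small Spectrum}\label{sec4}
Throughout this section, $K\geq20$ is an integer, $M$ is a positive even integer, and $\nu=16MK^{3}$.

\subsection{A Rational Function That Hides a Pole}
A path of $M$ followers with weights $K$ has an $M$-fold eigenvalue at $K$. We trade it for a $\nu$-fold eigenvalue at $1$ by means of a rational function that is close to $1$ outside a disc. Its additional poles discretize the balayage \cite{st} of these two point masses onto a curve in the sector $|\arg z|<\pi/6$.

\begin{lemma}\label{L4}
If $M\geq C_{0}\log K$, where $C_{0}$ is an absolute constant, then there is a set $\Xi$ of $\nu-M$ nonreal points, closed under conjugation, such that
\begin{equation*}
\Psi(z)=\frac{(z-1)^{\nu}}{(z-K)^{M}\prod_{\xi\in\Xi}(z-\xi)}
\end{equation*}
has the following properties:
(i). every $\xi\in\Xi$ satisfies $|\arg\xi|<\pi/6$, $|\xi-1|\geq1/9$ and $|1-\xi/K|\leq1-1/(10K)$;
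(ii). $|\Psi(z)-1|\leq K^{-4}$ whenever $|z-K|\geq K-1/K$;
(iii). $\sum_{\xi\in\Xi}|\Res_{\xi}\Psi|\leq CK^{4}$;
(iv). $0<\Psi(K/2)\leq2e^{-M}$.
\end{lemma}

{\it Proof.}
{\it Step 1: The domain.} The map $z=\varphi(w)=(1-w)^{-1/3}$ is univalent on $|w|<1$. Its inverse is $w=1-z^{-3}$, and its values satisfy $|\arg z|<\pi/6$. Put $\eta=K^{-3}$ and
\begin{equation*}
a=1-\eta,\quad b_{-}=1-\tfrac{2}{3}\eta,\quad b=1-\tfrac{1}{2}\eta,\quad b_{+}=1-\tfrac{1}{3}\eta.
\end{equation*}
Then $\varphi(0)=1$ and $\varphi(a)=K$. On $|w|\leq b_{+}$ we have $2^{-1/3}\leq|z|\leq3^{1/3}K$. On this disc it follows that
\begin{align}
&|\varphi'|=|z|^{4}/3\leq2K^{4},\quad |w-w'|\leq8|\varphi(w)-\varphi(w')|,\label{lip}\\
&|1-z/K|^{2}\leq1-(\sqrt{3}-3^{1/3})|z|/K\leq1-1/(5K).\label{in}
\end{align}

{\it Step 2: The poles.} Define
\begin{equation*}
B(w)=\Big(\frac{w}{b}\Big)^{\nu}Q(w)^{M},\quad Q(w)=\frac{b^{2}-aw}{b(w-a)}.
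\end{equation*}
Since $Q=-a/b+(b^{2}-a^{2})/(b(w-a))$, we have $|Q|\leq4$ if $|w-a|\geq\eta/3$. Also, $|Q(w)Q(b^{2}/\bar{w})|=1$ and $b^{2}/b_{+}\geq b_{-}$, so $|Q|\geq1/4$ on $|w|=b_{+}$. Both $(b/b_{-})^{\nu}$ and $(b_{+}/b)^{\nu}$ are at least $e^{\nu\eta/6}=e^{8M/3}\geq(4e)^{M}$. Hence,
\begin{equation}\label{Bsize}
\begin{aligned}
&|B|\geq e^{M}&&\text{on }|w|=b_{+},\\
&|B|\leq e^{-M}&&\text{on }|w|=b_{-}\text{ and at }w=1-8\eta.
\end{aligned}
\end{equation}
On $|w|=b$ we have $|B|=1$ and
\begin{equation}\label{phase}
\frac{wB'(w)}{B(w)}=\nu-M\frac{b^{2}-a^{2}}{|w-a|^{2}}\geq\nu-4MK^{3}=\frac{3\nu}{4}.
\end{equation}
The winding number of $B$ on this circle is $\nu-M$. So $1+B$ has exactly $\nu-M$ zeros on it, all simple. They come in nonreal conjugate pairs, because $B(\pm b)=1$. The function $B$ has no zeros or poles in $b_{-}\leq|w|\leq b_{+}$, since $a<b_{-}$ and $b^{2}/a\geq1$. By \eqref{Bsize} and the argument principle, $1+B$ has no further zeros in this annulus. Let $\Xi$ be the image of the $\nu-M$ zeros under $\varphi$. Then (i) follows from \eqref{lip} and \eqref{in}.

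{\it Step 3: The estimates.} Regard $B$ as a function of $z$, and let $\Gamma_{\pm}$ be the images of the circles $|w|=b_{\pm}$. Define
\begin{equation*}
\Lambda=\begin{cases}\Psi&\text{outside }\Gamma_{+},\\ \Psi(1+B)/B&\text{between }\Gamma_{-}\text{ and }\Gamma_{+},\\ \Psi/B&\text{inside }\Gamma_{-}.\end{cases}
\end{equation*}
All zeros and poles cancel, so each piece is analytic and zero-free on the closure of its region. Moreover, $\Lambda(\infty)=1$. Adjacent pieces differ by the factor $1+1/B$ on $\Gamma_{+}$ and by the factor $1+B$ on $\Gamma_{-}$. By \eqref{Bsize}, the principal logarithms of these factors have modulus at most $2e^{-M}$. Working inward from $\log\Lambda(\infty)=0$, we can therefore choose single-valued logarithms of the three pieces whose jumps are these principal logarithms.

Adding Cauchy's formulas for the three regions expresses $\log\Lambda$ as the Cauchy integral of its jumps. By \eqref{lip}, the curves have length at most $CK^{4}$. Hence,
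\begin{equation*}
|\log\Lambda(z)|\leq CK^{4}e^{-M}/\mathrm{dist}(z,\Gamma_{+}\cup\Gamma_{-}).
\end{equation*}
By \eqref{lip}, the distance is at least $\eta/48$ for $z\in\Xi$ and for $z=K/2=\varphi(1-8\eta)$. By \eqref{in}, both curves lie in $|z-K|\leq K-1/10$. So the points in (ii) lie outside $\Gamma_{+}$, at distance at least $1/20$. For large $C_{0}$, we obtain $|\Lambda-1|\leq K^{-4}$ at all these points.

This proves (ii). With \eqref{Bsize} it proves (iv), where positivity holds because $\nu$ and $M$ are even and $\Xi$ consists of conjugate pairs. Finally, $\Psi=\Lambda B/(1+B)$ near $\xi=\varphi(w)\in\Xi$. By \eqref{lip} and \eqref{phase}, $|\Res_{\xi}\Psi|=|\Lambda(\xi)\varphi'(w)B(w)/B'(w)|\leq CK^{4}/\nu$, which proves (iii).
$\Box$

\subsection{Realization by a Path And Triangles}
Let $\mathcal{C}$ be the circle $|z-K|=K-1/K$.

\begin{lemma}\label{L5}
Let $p$ be a real rational function with $p(0)=p(\infty)=0$, whose only possible pole is at $z=1$ and has order at most $4K$. Suppose that, for some $A\geq1$,
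\begin{equation}\label{pcond}
\int_{\mathcal{C}}|p||dz|\leq\frac{1}{K},\qquad |p(z)|\leq A\ \text{ for }|z-1|\geq\frac{1}{9}.
\end{equation}
If $M\geq C_{1}K\log(AK)$, where $C_{1}$ is an absolute constant, then there is a Z-matrix $Z$ of order at most $24MK^{3}$ with
\begin{equation}\label{spec}
\sigma(Z)=\{-1/K,\,0,\,1\}\cup\{z:p(z)=1\}.
\end{equation}
If $p=0$, then in addition $[(Z-\frac{K}{2}I)^{-1}]_{11}\geq e^{M}/(2K)$.
\end{lemma}

{\it Proof.}
With $\Psi$ from Lemma \ref{L4}, define
\begin{equation*}
\Phi(z)=\frac{z+1/K}{z}(1-p(z))\Psi(z),\quad T(z)=\frac{K}{K-z}.
\end{equation*}
The zero of $\Psi$ at $1$ cancels the pole of $p$, and $\Phi(\infty)=1$. The partial fraction expansion of $T^{-M}(1-\Phi)$ therefore gives
\begin{equation}\label{pf}
1-\Phi=\sum_{l=1}^{M}y_{l}T^{l}+T^{M}\Big(\frac{\beta_{0}}{-z}+\sum_{\xi\in\Xi}\frac{\beta_{\xi}}{\xi-z}\Big),
\end{equation}
where the $y_{l}$ are real, $\beta_{0}=\Psi(0)/K\geq0.9/K$, and $\beta_{\xi}=(1-\xi/K)^{M}\Res_{\xi}\Phi$.

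{\it Step 1: Signs.} By Lemma \ref{L4}(i) and (iii), for large $C_{1}$,
\begin{equation}\label{dom}
\sum\nolimits_{\xi\in\Xi}|\beta_{\xi}|\leq CAK^{4}e^{-M/(10K)}\leq\beta_{0}.
\end{equation}
The number $y_{l}$ is the coefficient of $T^{l}$ in the expansion of $1-\Phi$ at infinity. Thus $Ky_{l}=\frac{1}{2\pi\ii}\oint\Phi(z)(1-z/K)^{l-1}dz$ over a large counterclockwise circle. Shrinking this circle to $\mathcal{C}$ crosses only the pole at $0$. After subtracting an integrand that is analytic inside $\mathcal{C}$, we get
\begin{equation*}
Ky_{l}=\beta_{0}+\frac{1}{2\pi\ii}\oint_{\mathcal{C}}\frac{z+1/K}{z}\big((1-p)\Psi-1\big)\Big(1-\frac{z}{K}\Big)^{l-1}dz.
\end{equation*}
On $\mathcal{C}$, the first factor has modulus at most $2$ and the last at most $1$. By \eqref{pcond} and Lemma \ref{L4}(ii),
\begin{equation*}
\int_{\mathcal{C}}|(1-p)\Psi-1||dz|\leq\frac{1+K^{-4}}{K}+\frac{2\pi}{K^{3}}\leq\frac{2}{K}.
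\end{equation*}
Hence $Ky_{l}\geq(0.9-2/\pi)/K>0$.

{\it Step 2: Triangles.} Put $q=(\nu-M)/2$, and let $\xi_{1},\ldots,\xi_{q}$ be the points of $\Xi$ in the upper half-plane. Let $\omega=e^{2\pi\ii/3}$ and $f=[1,\omega,\omega^{2}]^{\top}$. Let $Z_{k}$ be the real $3\times3$ circulant with $Z_{k}{\bf 1}=0$ and $Z_{k}f=\xi_{k}f$. Its off-diagonal entries are $\frac{2}{3}\re(\xi_{k}\omega^{\pm1})$. They are negative because $|\arg\xi_{k}|<\pi/6$.

By \eqref{dom}, we can choose $\alpha_{k}\geq2|\beta_{\xi_{k}}|$ with $\sum_{k}\alpha_{k}=\beta_{0}$. The vector $g_{k}=\alpha_{k}{\bf 1}+2\re(\beta_{\xi_{k}}f)$ is nonnegative, and
\begin{equation}\label{tri}
e_{1}^{\top}(Z_{k}-zI)^{-1}g_{k}=\frac{\alpha_{k}}{-z}+\frac{\beta_{\xi_{k}}}{\xi_{k}-z}+\frac{\beta_{\bar{\xi}_{k}}}{\bar{\xi}_{k}-z}.
\end{equation}

{\it Step 3: Interconnection.} Let $Z$ act on $(x_{1},\ldots,x_{M},u_{1},\ldots,u_{q})$, with $x_{l}\in\mathbb{C}$ and $u_{k}\in\mathbb{C}^{3}$. The corresponding components of the image are defined to be
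\begin{equation*}
K(x_{l}-x_{l+1}-y_{l}x_{1})\quad\text{and}\quad Z_{k}u_{k}-g_{k}x_{1},
\end{equation*}
where $x_{M+1}:=\sum_{k}e_{1}^{\top}u_{k}$. This is a Z-matrix of order $M+3q\leq24MK^{3}$. Back substitution with \eqref{pf} and \eqref{tri} gives
\begin{equation}\label{r11}
[(Z-zI)^{-1}]_{11}=\frac{1}{(K-z)\Phi(z)}.
\end{equation}
Deleting the first row and column of $Z-zI$ leaves a block triangular matrix with determinant $(K-z)^{M-1}(-z)^{q}\prod_{\xi}(\xi-z)$. By Cramer's rule,
\begin{equation*}
\det(zI-Z)=z^{q-1}(z+1/K)(z-1)^{\nu}(1-p(z)),
\end{equation*}
which proves \eqref{spec}. If $p=0$, Lemma \ref{L4}(iv) gives $0<\Phi(K/2)\leq3e^{-M}$, and the last claim follows from \eqref{r11}.
$\Box$

\begin{remark}
Combining a tapped path with cyclic blocks is a known device for positive realizations and phase-type distributions \cite{bf,mc}. There, a transfer function is prescribed and additional eigenvalues are allowed. Similarly, \cite{bh} prescribes the spectrum of a nonnegative matrix up to added zeros, which here would be eigenvalues equal to $K$. The purpose of Lemma \ref{L4} is to remove all such large eigenvalues.
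\end{remark}

\section{Worst-Case Limits of Gain Selection}\label{sec5}
\subsection{Unequal Gains}
\begin{theorem}\label{T2}
There are absolute constants $c,C>0$ such that, for $0<\theta\leq1$ and $N\geq C\theta^{-4}\log(2/\theta)$,
\begin{equation}\label{main}
\exp(-C\theta^{3}N)\leq\delta_{N}(\theta)\leq\exp(-c\theta^{3}N).
\end{equation}
Moreover, for such $\theta$ and $N$ there is a graph matrix $\HH$ of order $N$ with three distinct eigenvalues, all in $[3/2,3]$, such that for $\mu=\theta/r(\HH)=\theta/\rho(\HH)$:
(i). $\rho(I-\mu\HH)\leq1-\theta/2$;
(ii). for some $0<\delta\leq\exp(-c\theta^{3}N)$, the gains $\mu_{1}=(1-\delta)\mu$ and $\mu_{2}=\cdots=\mu_{N}=\mu$ give $\HH^{\mu}$ a real eigenvalue less than $-2$.
\end{theorem}

{\it Proof.}
Since $\rho(\HH)\leq r(\HH)$, Theorem \ref{T1}(ii) gives $\delta_{N}(\theta)\geq(c/N)\exp(-C\theta^{3}N)$. For $N\geq\theta^{-4}$ we have $\theta^{3}N\geq N^{1/4}$, so the factor $c/N$ can be absorbed into the exponential. This is the lower bound in \eqref{main}. The upper bound follows from (ii).

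Put $K=\lceil20/\theta\rceil$ and $M=2\lfloor N/(48K^{3})\rfloor$. With $C$ large, the condition on $N$ gives $M\geq C_{1}K\log K$ and $M\geq c\theta^{3}N$. Apply Lemma \ref{L5} with $p=0$ and $A=1$. The matrix $Z+2I$ has order at most $N$ and is diagonally similar to a graph matrix. Complete this graph to $N$ followers by adding followers that hear only the leader, with weight $2$. The resulting $\HH$ has $\sigma(\HH)=\{2-1/K,2,3\}$. Hence $\mu=\theta/3$, and (i) holds.

Let $x=K/2+2$. By the matrix determinant lemma, $x$ is an eigenvalue of $(I-\delta e_{1}e_{1}^{\top})\HH$ exactly when
\begin{equation*}
1/\delta=[\HH(\HH-xI)^{-1}]_{11}=1+x[(Z-\tfrac{K}{2}I)^{-1}]_{11}.
\end{equation*}
By Lemma \ref{L5}, the right side is at least $1+e^{M}/4$. So this equation defines a number $0<\delta\leq4e^{-M}\leq e^{-M/2}$. For this $\delta$, the matrix $\HH^{\mu}$ has the eigenvalue $1-\theta x/3<1-10/3<-2$.
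$\Box$

\begin{remark}
On the graph of Theorem \ref{T2}, the spectrum gives no warning. An undirected graph can have the same eigenvalues, and on it all gains in \eqref{rule} are admissible. The exponent $3$ in \eqref{main} has the same source on both sides. Directed triangles produce eigenvalues on the rays $\arg z=\pm\pi/6$, where $\re z^{3}=0$. They are the critical case in Lemma \ref{L2} and the building block in Lemma \ref{L5}.
\end{remark}

\subsection{Equal Gains}
A large diagonal entry of $\HH$ does not by itself endanger equal gains. We need an eigenvalue close to the imaginary axis, with no eigenvalue of much larger modulus. A long directed cycle fails the second requirement, because its higher harmonics are eigenvalues too.

\begin{theorem}\label{T3}
There are absolute constants $c,C>0$ such that, for all $N\geq1$,
\begin{equation*}
cN^{-1/4}\leq\kappa_{N}\leq CN^{-1/5}.
\end{equation*}
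In particular, for every $0<\kappa\leq2$ there is a graph with $O(\kappa^{-5})$ followers on which the equal gains $\kappa/\rho(\HH)$ are not admissible.
\end{theorem}

{\it Proof.}
The lower bound is Theorem \ref{T1}(i). For the upper bound, fix an integer $K\geq20$ and put
\begin{equation*}
R(z)=\frac{-2z}{(1-z)^{2}},\quad p(z)=\gamma\Big(\frac{1}{K}\sum_{j=1}^{K}R(z)^{j}\Big)^{2},
\end{equation*}
where the absolute constant $\gamma\in(0,1)$ is chosen below. Then $p(0)=p(\infty)=0$, and the only pole of $p$ is at $1$, with order $4K$.

We verify \eqref{pcond}. For $|z-1|\geq1/9$ we have $|R|\leq180$, so we may take $A=180^{2K}$. On $\mathcal{C}$ we have $2K\re z=|z|^{2}+2-K^{-2}$, and hence $|1-z|^{2}\geq(1+|z|^{2})(1-2/K)$. It follows that $|R|\leq(1-2/K)^{-1}$ on $\mathcal{C}$, and therefore
\begin{equation*}
\Big|\frac{1}{K}\sum_{j=1}^{K}R^{j}\Big|\leq C\min\Big\{1,\frac{1}{K|1-R|}\Big\}\quad\text{on }\mathcal{C}.
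\end{equation*}
Let $s(z)=\min\{|z-\ii|,|z+\ii|\}$. From $1-R=(1+z^{2})/(1-z)^{2}$ we get $|1-R|\geq c\min\{1,s\}$. Thus $|p|\leq C\gamma(\min\{1,(Ks)^{-2}\}+K^{-2})$ on $\mathcal{C}$. The part of $\mathcal{C}$ where $s\leq2^{j}/K$ has length at most $4\pi2^{j}/K$, and the whole circle has length at most $2\pi K$. Summing over $j\geq0$ gives $\int_{\mathcal{C}}|p||dz|\leq C\gamma/K$. So \eqref{pcond} holds for a small absolute constant $\gamma$.

Next, we locate the solutions of $p(z)=1$. They satisfy $|R(z)|>1$, that is, $|1-z|^{2}<2|z|$. This forces $\re z>0$ and $|z|<4$. Let $x>1$ solve $K^{-1}\sum_{j=1}^{K}x^{j}=\gamma^{-1/2}$. The left side is at least $x^{(K+1)/2}$, so $\log x\leq K^{-1}\log(1/\gamma)$. On the unit circle, $R(z)=1/(1-\re z)$. Hence $p(z_{0})=1$ at a point with
\begin{equation*}
|z_{0}|=1,\quad 0<\re z_{0}=1-1/x\leq C/K.
\end{equation*}

Lemma \ref{L5} applies with an even $M\leq CK^{2}$ and gives a matrix $Z$ of order at most $CK^{5}$. By \eqref{spec}, all eigenvalues of $Z+(2/K)I$ have positive real part and modulus less than $5$. So it is similar to a graph matrix $\HH$ with $\rho(\HH)<5$. Its eigenvalue $z_{0}+2/K$ gives $r(\HH)\geq cK$.

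For large $N$, take $K=\lfloor cN^{1/5}\rfloor$. Complete the graph to $N$ followers by adding followers that hear only the leader, with weight $1$. This gives $\kappa_{N}\leq CN^{-1/5}$. The remaining values of $N$ are covered by $\kappa_{N}\leq2$.
$\Box$

\begin{remark}
The conclusion of \cite[Lem. 1]{lidong} is restored under Assumptions \ref{A1}-\ref{A2} if \eqref{rule} is replaced by the known local rule $0<\mu_{i}\leq1/h_{ii}$. Then $\HH^{\mu}$ is substochastic and does not have the eigenvalue $1$, so it is Schur by the Perron--Frobenius theorem.
\end{remark}

\section{Examples}\label{sec6}
The constants above have not been optimized, and the graphs of Section \ref{sec4} are large. The two defects of \eqref{rule} can be checked by hand on
\begin{equation*}
\HH_{1}=\begin{bmatrix}2&-1&0\\0&2&-1\\-1&0&2\end{bmatrix},\quad
\HH_{2}=\begin{bmatrix}5&-4&0\\0&2&-1\\-1&0&2\end{bmatrix}.
\end{equation*}

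{\it For equal gains.} The eigenvalues of $\HH_{1}$ are $1$ and $(5\pm\ii\sqrt{3})/2$. The gain $\mu=3/4<2/\sqrt{7}$ satisfies \eqref{rule}, but $\rho(I-\mu\HH_{1})^{2}=19/16$.

{\it For unequal gains.} The eigenvalues of $\HH_{2}$ are $1,4,4$, so $\rho(\HH_{2})=r(\HH_{2})=4$. The equal gains $0.45$ give $\rho(\HH^{\mu})=0.8$. Lowering $\mu_{2}$ and $\mu_{3}$ to $0.4$ gives
\begin{equation*}
\det(I+\HH^{\mu})=(2-5\mu_{1})(2-2\mu_{2})(2-2\mu_{3})+4\mu_{1}\mu_{2}\mu_{3}=-0.072.
\end{equation*}
Hence $\HH^{\mu}$ has a real eigenvalue below $-1$.

\section{Conclusion}\label{sec7}
On weighted directed graphs, a spectral margin offers very little protection against unequal observer gains. For $0<\theta\leq1$ and $N\geq C\theta^{-4}\log(2/\theta)$, the worst-case tolerance at the gain $\theta/r(\HH)$ is $\exp(-\Theta(\theta^{3}N))$. For equal gains, the best constant in the spectral-radius rule decays polynomially in $N$. We have not determined its exponent, which lies between $1/5$ and $1/4$. The constructions use edge weights of very different sizes, and they make no claim about unweighted graphs.

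\end{document}
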